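# Approximate Condensed DAGs: Near-Tight Worst-Case Size Bounds Across the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Condensed DAG (CoDAG) of Chiu, Maheshwari, Su and Sastry removes cyclic routes from arc-based logit traffic assignment by replicating nodes. We ask how few replicas suffice if the equilibrium route distribution need only be matched within a fixed total variation error. For single origin-destination networks with $n$ nodes, the worst case is governed by the spectral radius $\rho$ of the matrix of equilibrium logit weights. Under $\rho\le e^{-\gamma}$, where $n^{-1/2+\delta}\le\gamma\le1$ and $\delta>0$ is fixed, it is $n^{\Theta(1/\gamma)}$. Under $\rho<1$, the condition for logit Markovian assignment to be well defined, it is $\exp(\tilde\Theta(\sqrt n))$. Under $\rho\le e^{\gamma}$, where $1/n\le\gamma\le1$, it is $\exp(\tilde\Theta(n\sqrt\gamma))$. The lower bounds hold for every Markov arc selection rule on every replicated network, even one that allows cycles, and for every fixed error below one. The upper bounds are attained by cycle-free DAGs that depend on the equilibrium latencies and use the ordinary logit rule.

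## I. INTRODUCTION

In an arc-based traffic assignment model, a traveler builds a route one arc at a time, so that a distribution over exponentially many routes is described by a few probabilities per node. The logit models of [2]–[4] pay for this economy in two ways. They send flow around cycles, and they are defined only when a matrix of arc weights has spectral radius below one. Restrictions such as efficient paths [5] and prisms [6] keep the description small but discard acyclic routes. Richer choice rules [7], [8] retain the Markov structure.

Chiu, Maheshwari, Su and Sastry [1] instead replicate nodes, so that the current replica records enough of a traveler's history to exclude cycles. Their CoDAG keeps every acyclic route, and both their equilibrium program and their learning dynamics have one variable per CoDAG arc. They observe that it can be exponentially smaller than the tree of routes, and leave its minimization open.

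Exact representations can be large: automata that read sequences of $k$ distinct symbols have size exponential in $k$ [9]. Such bounds ignore latencies, however, and charge for routes that almost nobody takes. In the other direction, Pegden and Sevekari [10] show that forbidding only short cycles is nearly enough for almost shortest paths in the square lattice. To our knowledge, no earlier work determines how much replication is needed to approximate the CoDAG equilibrium.

We determine this in the worst case, up to constant or logarithmic factors in the exponent. The paper makes two contributions.

1. We construct networks on which every small arc-based model has almost no overlap with the equilibrium route distribution (Theorem 1). The model may use any selection probabilities and may produce cyclic routes. With a logarithmic loss in the exponent, the networks have in-degree and out-degree at most two.
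2. We show that on every network, dropping routes of small total equilibrium flow leaves a route set with a DAG of nearly matching size (Theorem 2). For a fixed spectral gap this size is polynomial, whatever the degrees.

**Table I.** Worst-case number of replicas for $n$ nodes, fixed error $\varepsilon\in(0,1)$ and fixed $\delta\in(0,1/2)$.

| Assumption | Size |
|---|---|
| $\rho\le e^{-\gamma}$, with $n^{-1/2+\delta}\le\gamma\le1$ | $n^{\Theta(1/\gamma)}$ |
| $\rho<1$, or $\rho\le1$ | $\exp(\tilde\Theta(\sqrt n))$ |
| $\rho\le e^{\gamma}$, with $1/n\le\gamma\le1$ | $\exp(\tilde\Theta(n\sqrt\gamma))$ |

The closest mathematical precedent is the communication complexity of set disjointness. Babai, Frankl and Simon [11] showed that it is $\tilde\Theta(\sqrt n)$ under product distributions. Bottesch, Gavinsky and Klauck [12] showed that it is $\Theta(\sqrt{n(k+1)})$ under distributions with mutual information at most $k$. The past and future of a route are disjoint sets, and Lemmas 1 and 6 are variants of those bounds, proved here in the forms we need. The additional work is to relate the dependence between past and future to $\rho$, and to treat all cuts of a route at once in a DAG that contains each route at most once. We also borrow the viewpoint of common information [13], the idea of color coding [14], and a splicing argument of the kind used with bubble diagrams of self-avoiding walks [15].

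Section II defines the representations. Sections III and IV give the lower and upper bounds, and Section V lists open questions. Complete proofs are in the Appendix.

*Notation.* We write $[q]=\{1,\dots,q\}$ and $\mathrm{TV}(p,\nu)=1-\sum_\omega\min\{p(\omega),\nu(\omega)\}$. The symbol $\tilde\Theta$ hides powers of $\ln n$. A walk is a sequence of consecutive arcs, and it is a simple path if it repeats no node.

## II. APPROXIMATE CONDENSED DAG REPRESENTATIONS

### A. Setup

Let $G_O=(I_O,A_O)$ be a directed network with $n$ nodes, possibly with parallel and bidirectional arcs. One unit of demand travels from $o$ to $d\neq o$. A *route* is a simple $o$–$d$ path, and $\mathbf R$ is the set of routes. We assume that no arc leaves $d$ and that every node lies on a route. Each arc has a continuous, strictly increasing latency $s_a\ge0$, and $\beta>0$ is the logit parameter.

For a distribution $p$ on $\mathbf R$, let $w_a(p)$ be the probability of using $a$, and set
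$$F(p)=\sum_{a\in A_O}\int_0^{w_a(p)}s_a(y)\,dy+\frac1\beta\sum_{r\in\mathbf R}p(r)\ln p(r).$$
By [16], $F$ has a unique minimizer $\bar p$, characterized by
$$\bar p(r)=\frac{x(r)}{Z},\qquad x(r)=\prod_{a\in r}x_a,\qquad x_a=e^{-\beta s_a(w_a(\bar p))},\tag{1}$$
where $Z=\sum_r x(r)$. The weight $x(\cdot)$ extends to walks by products and to sets of walks by sums.

Let $M_{uv}$ be the total weight of the arcs from $u$ to $v$, and let $\rho$ be the spectral radius of $M$. The total weight of all $o$–$d$ walks, which normalizes logit Markovian assignment at these latencies, is finite exactly when $\rho<1$. Congestion lowers weights, so $\rho$ is at most its free-flow value.

### B. Arc-based Models and Pruned CoDAGs

**Definition 1 (Arc-based model).** A *replication* is a finite directed graph $G$ with an incidence-preserving map of its nodes and arcs to those of $G_O$. It has a start node mapped to $o$ and a terminal node mapped to $d$. Its *size* is its number of nodes. An *arc-based model* is a Markov chain that moves along the arcs of a replication and reaches the terminal from the start almost surely. Its *error* is $\mathrm{TV}(\bar p,\nu)$, where $\nu$ is the law of the projected walk.

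**Definition 2 (Pruned CoDAG).** A *pruned CoDAG* is an acyclic replication $G$ in which every node lies on a start–terminal path, and these paths project injectively into $\mathbf R$. Their image is denoted $\mathbf R(G)$.

The CoDAG of [1] corresponds to $\mathbf R(G)=\mathbf R$. If $Y(i)$ is the weight of all paths from $i$ to the terminal, the logit rule of [1] selects an arc $a$ from $i$ to $j$ with probability $x_aY(j)/Y(i)$. These factors telescope along a path. Hence $\bar p$ is the route distribution of the CoDAG equilibrium. Likewise, the equilibrium $p^G$ of a pruned CoDAG minimizes $F$ over distributions on $\mathbf R(G)$.

**Proposition 1.** *Let $G$ be a pruned CoDAG with $\bar p(\mathbf R(G))\ge1-\varepsilon$.*

1. *The logit rule on $G$ with the weights (1) has error at most $\varepsilon$.*
2. *If $\varepsilon\le1/2$ and the latencies are $L$-Lipschitz, then $\mathrm{TV}(\bar p,p^G)^2\le\varepsilon+\beta Ln\varepsilon^2/2$.*

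**Remark 1.** We measure error on routes because absence of cycles is a property of routes. One vector of arc flows can always be matched by a mixture of $|A_O|+1$ routes, by Carathéodory's theorem.

## III. LOWER BOUND

### A. Main Result

**Theorem 1.** *Fix $\beta>0$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. There is $c>0$ such that the following hold for all large $n$.*

1. *For $n^{-1/2+\delta}\le\gamma\le1$, there is a network with $\rho<e^{-\gamma}$ on which every arc-based model of error at most $\varepsilon$ has size at least $n^{c/\gamma}$.*
2. *For $0\le\gamma\le1$, there is a network with $\rho<e^{\gamma}$ on which every such model has size at least $\exp\big(c(\sqrt n+n\sqrt\gamma)\big)$.*

*The networks have at most $n$ nodes and affine latencies, and satisfy the spectral bounds even at free flow. They can be given in-degree and out-degree at most two if $c$ is replaced by $c/\ln(2/\gamma)$ in part 1 and by $c/\ln^2n$ in part 2.*

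**Remark 2.** Take $\gamma=0$ in part 2. The logit Markovian model is then well defined and has size at most $n$. Yet matching even one percent of the cycle-free equilibrium requires $\exp(\Omega(\sqrt n))$ replicas. Changing the choice rule or adding polynomially many states does not help.

### B. The Two-Lap Network

To prove Theorem 1, we let travelers cross the same wide region twice, so that the second crossing must avoid the first.

The parameters are a power of two $q\ge1024$, a degree $D\in\{2,q\}$, positive integers $k,\ell,B$, and $\theta\in(0,1/2]$. Put $h=\log_Dq$. A *block* is built as follows.

**(B1)** Take layers $0,\dots,(k-1)h$, each a copy of $[D]^h$. Join $(b_1,\dots,b_h)$ to every $(b_2,\dots,b_h,b)$ in the next layer.

**(B2)** Attach two complete $D$-ary out-trees of depth $h$ whose leaves are the first layer, and two such in-trees whose leaves are the last layer. One out-tree root is the *entry*, and one in-tree root is the *exit*.

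**(B3)** Join the other in-tree root to the other out-tree root by a *return road* of $\ell$ arcs.

The network consists of $B$ blocks in series, with each exit identified with the next entry. It has at most $B(5khq+\ell)$ nodes. Let $n$ be at least this number.

A *lap* is a path from the first layer to the last. It is a string of $kh$ digits. We also view it as an element of $[q]^k$, whose $i$-th symbol is its node in layer $(i-1)h$. A route crosses a block by one lap or by two node-disjoint laps.

Let $\sigma$ be the probability that two independent uniform laps are node-disjoint, and put
$$\Omega=\frac{\theta}{(1-\theta)\sigma}.$$
Give the arcs of the out-trees and the arcs between layers the free-flow weight $x_a^0=\Omega^{1/(kh)}/D$. Give all other arcs weight $x_a^0=1$. The latencies are $s_a(y)=(-\ln x_a^0+y/n)/\beta$.

The first lemma says that two independent strings cannot be close to uniform while reliably differing in every position.

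**Lemma 1.** *Let $q\geq3$ and $\lambda=1/q$. For any distributions $\nu_1,\nu_2$ on $[q]^K$,*
$$\sum_{S,T:\ S_i\ne T_i\ \forall i}\big(q^{-2K}\big)^{\lambda}\big(\nu_1(S)\nu_2(T)\big)^{1-\lambda}\le e^{-\lambda K/8}.$$

**Lemma 2.** *The two-lap network has nonnegative latencies and satisfies $\sigma\ge e^{-2kh/q}$. Its free-flow spectral radius is $\Omega^{1/(kh+h+\ell)}$. Every arc-based model of size at most $e^{k/96}$ satisfies*
$$1-\mathrm{TV}(\bar p,\nu)\le e\left(e^{-B\theta/8}+e^{-B\theta k/(32q)}\right).$$

*Proof sketch.* In each block crossed twice, condition on the replicas occupied at the entry, the return road and the exit. The first laps then become independent of the second laps, and Lemma 1 applies. A small model has too few replicas to offset the resulting loss. Appendix B gives the details and chooses the parameters for Theorem 1. ∎

## IV. MATCHING CONSTRUCTIONS

**Theorem 2.** *There is an absolute constant $C$ such that, for every network and every $\varepsilon\in(0,1)$, some pruned CoDAG $G$ has $\bar p(\mathbf R(G))\ge1-\varepsilon$ and size at most*

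1. *$(n/\varepsilon)^{C/\gamma}$, if $\rho\le e^{-\gamma}$ with $0<\gamma\le1$;*
2. *$\exp\Big(C\big(\sqrt{n\ln(n/\varepsilon)}+n\sqrt\gamma\big)\ln^2n\Big)$, if $\rho\le e^\gamma$ with $\gamma\ge0$.*

Theorems 1 and 2, with Proposition 1, give Table I.

**Remark 3.** Theorem 2 is an existence statement, and its constructions use the equilibrium weights. Some dependence on the latencies is necessary, since suitable latencies put nearly all flow on any prescribed route.

Both parts rest on the next lemma. Let $Z(u,v)$ be the weight of all simple paths from $u$ to $v$, with $Z(u,u)=1$. Thus $Z=Z(o,d)$.

**Lemma 3.** *For every $t>\rho$ there is a positive vector $\phi$ such that, for all nodes $u,v$,*
$$\sum_{\pi:\,u\to v\text{ simple}}x(\pi)\,t^{-|\pi|}\le\phi_u/\phi_v,\tag{2}$$
*where $|\pi|$ counts arcs. If $\rho\le e^\gamma$ with $\gamma\ge0$, then for every node $m$,*
$$Z(o,m)\,Z(m,d)\le n\,e^{2\gamma n}Z.\tag{3}$$

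### A. Below the Threshold

With a spectral gap, most routes make steady progress with respect to a fixed ranking of the nodes. This is a delayed form of Dial's efficiency condition [5].

**Lemma 4.** *Suppose $\rho\le e^{-\gamma}$ with $0<\gamma\le1$, and let $K=\lceil(2/\gamma)\ln(2n^3/\varepsilon)\rceil$. There is a rank function $\psi:I_O\to\mathbb R$ such that, with $\bar p$-probability at least $1-\varepsilon/2$, the successive nodes of the route satisfy $\psi(v_j)>\psi(v_i)$ whenever $j\ge i+K$.*

It remains to exclude repetitions within windows of $2K$ nodes. Color coding [14] does this with $2^{O(K)}$ states, up to polynomial factors. However, it represents routes with unequal multiplicities, which distorts the logit rule. We use a canonical certificate instead.

Give each node an independent, uniformly random infinite binary codeword. For a nonempty set $U$ of nodes, take the shortest prefix of each codeword that no other codeword of $U$ shares. The *trie* of $U$ is the binary tree formed by these words and all their prefixes.

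**Lemma 5.** *If $|U|\le2K$, the trie of $U$ has more than $11K$ vertices with probability at most $e^{-K}$.*

For part 1 of Theorem 2, the DAG selects the trie of each window in advance and then checks that each leaf is used exactly once.

### B. At and Above the Threshold

Without a gap, we bisect the route and divide the nodes of $G_O$ between its two halves.

A *box* on an interval $[s,t]$ of positions is a product $\Lambda=\Lambda_s\times\dots\times\Lambda_t$ of subsets of $I_O$. A walk lies in $\Lambda$ if its node sequence does. The box is *proper* if its two end factors are singletons whose elements occur in no other factor.

Let $\Lambda$ be proper with $t-s\ge2$, and let $c=\lfloor(s+t)/2\rfloor$. For $m\in\Lambda_c$, obtain $\Lambda^m$ by setting factor $c$ to $\{m\}$ and deleting $m$ from the other factors. For a sub-box $\Gamma\subseteq\Lambda^m$:

- $\Gamma^-$ and $\Gamma^+$ are its restrictions to $[s,c]$ and $[c,t]$;
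- $\mathcal Q(\Gamma)$ is the set of walks in $\Gamma$ whose two halves are each simple;
- $\Gamma$ is *separated* if no node occurs both in a factor left of $c$ and in a factor right of $c$.

**Lemma 6.** *For every integer $k\ge1$, there are at most $(n^2+1)^k$ nonempty, pairwise disjoint, separated sub-boxes of $\Lambda^m$ such that the simple paths in $\Lambda^m$ outside all of them have weight at most $e^{-k^2/(4n)}\,x(\mathcal Q(\Lambda^m))$.*

For part 2 of Theorem 2, we apply Lemma 6 recursively. The losses in all subproblems can be charged to disjoint sets of pairs of simple paths, whose total weight is bounded by (3). Appendix C proves Lemmas 3–6 and Theorem 2.

## V. CONCLUSION AND FUTURE WORK

A fixed spectral gap allows the CoDAG to be pruned to polynomial size with little loss of equilibrium flow. As the gap closes, the worst-case size rises to $\exp(\tilde\Theta(\sqrt n))$, although the Markovian model remains well defined. In the regimes of Table I, arbitrary selection rules and occasional cyclic routes improve the worst-case exponent by at most polylogarithmic factors.

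Three questions remain: (i) whether the logarithmic factors in Theorem 2, part 2 are needed; (ii) whether planar networks admit smaller representations, since the two-lap network is not planar; and (iii) whether travelers can learn a suitable pruning together with the equilibrium.

## APPENDIX

### A. Proof of Proposition 1

Let $\varepsilon'=1-\bar p(\mathbf R(G))\le\varepsilon$. By telescoping, the logit rule generates $p'=\bar p(\cdot\mid\mathbf R(G))$, which is at distance $\varepsilon'$ from $\bar p$. This proves part 1.

For part 2, assume $\varepsilon'>0$, since otherwise $p^G=\bar p$. Write $\bar w=w(\bar p)$. By (1), every $p$ satisfies
$$F(p)-F(\bar p)=\frac1\beta\mathrm{KL}(p\|\bar p)+\sum_a\int_{\bar w_a}^{w_a(p)}\big(s_a(y)-s_a(\bar w_a)\big)\,dy.$$
The sum lies between $0$ and $(L/2)\|w(p)-\bar w\|_2^2$.

We have $p'-\bar p=\varepsilon'(p'-p'')$, where $p''$ is $\bar p$ conditioned on the omitted routes. Flow vectors have entries in $[0,1]$ with sum at most $n$, so $\|w(p')-\bar w\|_2^2\le2n\varepsilon^2$. Also $\mathrm{KL}(p'\|\bar p)=-\ln(1-\varepsilon')\le2\varepsilon$. Since $F(p^G)\le F(p')$, it follows that $\mathrm{KL}(p^G\|\bar p)\le2\varepsilon+\beta Ln\varepsilon^2$. Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, finishes the proof. ∎

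### B. Proofs for Section III

#### 1) Proof of Lemma 1

First let $K=1$. Write $P,Q$ for the two distributions and $\kappa=\sum_sP_sQ_s$.

If $\kappa\ge\lambda/4$, Hölder's inequality bounds the sum by $(1-\kappa)^{1-\lambda}\le e^{-\lambda/8}$.

If $\kappa<\lambda/4$, put $a=\sum_s\sqrt{P_s/q}$ and $b=\sum_s\sqrt{Q_s/q}$. Two applications of Cauchy–Schwarz give
$$4ab\le(a+b)^2\le2+2\sum_s\sqrt{P_sQ_s}\le2+2\sqrt{q\kappa}\le3.$$
Extend the sum to all pairs and use $u^\lambda v^{1-\lambda}=(\sqrt{uv})^{2\lambda}v^{1-2\lambda}$. Hölder's inequality bounds the result by $(ab)^{2\lambda}\le(9/16)^\lambda\le e^{-\lambda/8}$.

For general $K$, factor $\nu_1$ and $\nu_2$ into the conditional laws of each symbol given the preceding ones. Sum over $(S_K,T_K)$, then over $(S_{K-1},T_{K-1})$, and so on. Each summation contributes a factor of at most $e^{-\lambda/8}$. ∎

#### 2) Proof of Lemma 2

*Basic properties.* For two independent uniform laps, the indicators that their digits differ are independent. In each layer, the event that the laps occupy different nodes is increasing in these indicators and has probability $1-1/q$. Increasing events of independent variables are positively correlated [17], and there are at most $kh$ layers. Hence $\sigma\ge(1-1/q)^{kh}\ge e^{-2kh/q}$.

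Since $\theta\le1/2$, this gives $\Omega^{1/(kh)}\le e^{2/q}\le D$, so the latencies are nonnegative.

A lap together with the out-tree path leading to it has weight $\Omega q^{-k}$. Every cycle uses a return road. The first-return walks at the start of a road all have $kh+h+\ell$ arcs, and their total weight is $\Omega$. This gives the spectral radius.

*The target distribution.* Let $\mu$ be the logit distribution on routes at free flow. Congestion multiplies each route weight by a factor in $[e^{-1},1]$, so $\bar p\le e\mu$. Therefore
$$1-\mathrm{TV}(\bar p,\nu)\le e\sum_{r\in\mathbf R}\min\{\mu(r),\nu(r)\}.\tag{4}$$
Under $\mu$ the blocks are independent. One-lap crossings have total weight $\Omega$, and two-lap crossings have total weight $\Omega^2\sigma$. So a block is crossed twice with probability $\theta$, and its laps are then uniform over the $\sigma q^{2k}$ disjoint pairs.

For $J\subseteq[B]$, let $W_J$ be the set of $o$–$d$ walks that use the return road once in each block of $J$ and never in the other blocks. For such a walk, let $S,T\in[q]^{k|J|}$ list the first and second laps in the blocks of $J$. Whenever $\mu(W_J,S,T)>0$, we have $S_i\ne T_i$ for all $i$, and
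$$\mu(W_J,S,T)=\mu(W_J)\,\sigma^{-|J|}q^{-2k|J|}.$$

*The model distribution.* Let the model have size $N$. A walk in $W_J$ visits the entry, the start of the road, and the exit of each block of $J$ exactly once. Let $z$ list the replicas occupied at these visits. It takes at most $N^{3|J|}$ values.

Cut the trajectory at these visits. Its probability is a product over the pieces, and the event $(W_J,z)$ constrains each piece separately. The pieces are therefore conditionally independent. Since $S$ and $T$ depend on different pieces,
$$\nu(W_J,S,T)=\sum_z\nu(W_J,z)\,\nu_{1,z}(S)\,\nu_{2,z}(T)$$
for some distributions $\nu_{1,z},\nu_{2,z}$.

*The overlap.* Let $O_J$ be the contribution of $W_J$ to the sum in (4). Grouping routes by $(S,T)$ can only increase a sum of minima. Moreover, $\min\{u,\sum_zv_z\}\le\sum_zu^\lambda v_z^{1-\lambda}$. Lemma 1, followed by Hölder's inequality in $z$, gives
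$$\begin{aligned}O_J&\le\mu(W_J)^\lambda\big(\sigma^{-1}e^{-k/8}\big)^{\lambda|J|}\sum_z\nu(W_J,z)^{1-\lambda}\\&\le\mu(W_J)^\lambda\,\nu(W_J)^{1-\lambda}\big(N^3\sigma^{-1}e^{-k/8}\big)^{\lambda|J|}.\end{aligned}$$
As $q\ge1024$ and $h\le\log_2q$, we have $q\ge64h$, so $\sigma^{-1}\le e^{k/32}$. Also $N^3\le e^{k/32}$. The last bracket is thus at most $e^{-k/16}$.

Since $\sum_J\mu(W_J)^\lambda\nu(W_J)^{1-\lambda}\le1$, the sets with $|J|\ge B\theta/2$ contribute at most $e^{-B\theta k/(32q)}$. The other sets contribute at most their $\mu$-probability, which is at most $e^{-B\theta/8}$ by the Chernoff bound. ∎

#### 3) Proof of Theorem 1

Let $C_0=32\ln(6/(1-\varepsilon))$. By Lemma 2, if
$$B\theta\min\{1,k/q\}\ge C_0,\tag{5}$$
then every model of error at most $\varepsilon$ has size greater than $e^{k/96}$. We take $D=q$, so that $h=1$, for the unrestricted bounds, and $D=2$ for the degree-two bounds. All estimates below hold for large $n$, uniformly in $\gamma$.

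*Part 1.* Let $q$ be the power of two in $[1024/\gamma,2048/\gamma)$, and set
$$k=\Big\lfloor\frac{\delta\ln n}{5\gamma h}\Big\rfloor,\qquad\ell=1,\qquad\frac{\theta}{1-\theta}=n^{-\delta},\qquad B=\Big\lfloor\frac n{6khq}\Big\rfloor.$$
There are at most $n$ nodes. Since $\gamma h\le12$, we have $k\ge\delta\ln n/(10\gamma h)$. The spectral bound holds because
$$\ln\Omega\le-\delta\ln n+2kh/q\le-4\gamma kh<-\gamma(kh+h+1).$$
Next, $khq=O(\gamma^{-2}\ln n)=O(n^{1-2\delta}\ln n)$, so $B\theta\to\infty$. Since $h=O(\ln n)$, the ratio $k/q$ is bounded below by a positive constant. Thus (5) holds, and the size exceeds $n^{\delta/(960\gamma h)}$. For $D=2$, note that $h=O(\ln(2/\gamma))$.

*Part 2.* Put $\bar h=1$ in the unrestricted case and $\bar h=\log_2n$ in the degree-two case. Set
$$\theta=\tfrac14,\qquad B=\lceil64C_0\bar h\rceil,\qquad\ell=\Big\lfloor\frac n{6B}\Big\rfloor,\qquad b=1+2^{-20}\gamma\ell.$$
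Let $q$ be the power of two in $[\sqrt{2\ell/b},\,2\sqrt{2\ell/b})$, and let $k=\lfloor\ell/(hq)\rfloor$. Then $q\ge1024$, $h\le\bar h$, and there are at most $6B\ell\le n$ nodes. The spectral bound holds because
$$\ln\Omega\le-\ln3+2\ell/q^2<b-1\le\gamma(kh+h+\ell).$$
Since $\ell/(hq)\to\infty$, we have $k\ge\ell/(2hq)$. Hence
$$\frac kq\ge\frac1{16\bar h},\qquad k\ge\frac{\sqrt{\ell b}}{6\bar h}.$$
The first inequality gives (5). By the second, $k$ is at least a positive constant times $(\sqrt n+n\sqrt\gamma)/\bar h^2$. ∎

### C. Proofs for Section IV

#### 1) Proof of Lemma 3

The vector $\phi=\sum_{j\ge0}t^{-j}M^j\mathbf 1$ is positive and satisfies $M\phi\le t\phi$. Assign probability $x_a\phi_v/(t\phi_u)$ to each arc $a$ from $u$ to $v$. This defines a Markov chain that may be killed at each step. No simple path from $u$ to $v$ is a prefix of another, so their probabilities sum to at most one. This is (2).

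If $\rho\le e^\gamma$ with $\gamma\ge0$, then (2) gives $Z(u,v)Z(v,u)\le t^{2n}$ for all $t>e^\gamma$. Hence $Z(u,v)Z(v,u)\le e^{2\gamma n}$.

Now take simple paths $\pi$ from $o$ to $m$ and $\pi'$ from $m$ to $d$. Let $u$ be the first node of $\pi$ that lies on $\pi'$. Following $\pi$ to $u$ and then $\pi'$ to $d$ gives a route. The unused pieces are simple paths from $u$ to $m$ and from $m$ to $u$. Given $u$, this decomposition is injective and preserves the product of weights. So
$$Z(o,m)Z(m,d)\le Z\sum_uZ(u,m)Z(m,u)\le ne^{2\gamma n}Z.\qquad∎$$

#### 2) Proof of Lemma 4

Take $t=e^{-\gamma/2}$ in (2), and define $\psi(v)=Z(v,d)/\phi_v$. Suppose $\psi(v)\le\psi(u)$. The routes that visit $v$ at least $K$ steps after $u$ have weight at most
$$Z(o,u)\cdot t^K\frac{\phi_u}{\phi_v}\cdot Z(v,d)\le t^KZ(o,u)Z(u,d)\le nt^KZ.$$
The last step is (3) for $\rho\le1$. Summing over the pairs $(u,v)$ bounds the failure probability by $n^3t^K\le\varepsilon/2$. ∎

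#### 3) Proof of Lemma 5

The internal vertices of the trie are the words that are prefixes of at least two codewords. Insert the codewords one at a time, conditioning on those already inserted. A new codeword extends at most one current leaf. If it extends none, it creates no internal vertex. Otherwise it creates $j\ge1$ of them with probability $2^{-j}$, according to how long it agrees with that leaf's codeword.

Since $\sum_{j\ge1}2^{-j}(4/3)^j=2$, the final number $X$ of internal vertices satisfies $\mathbb E(4/3)^X\le2^{2K}$. Thus $\mathbb P(X>9K)\le(4(3/4)^9)^K\le e^{-K}$. There are at most $2K$ leaves. ∎

#### 4) Proof of Theorem 2, part 1

Take $K$ and $\psi$ from Lemma 4. Consider an $o$–$d$ walk with nodes $v_0,\dots,v_\ell$, where $\ell<n$. Cut its positions into consecutive chunks $C_0,C_1,\dots$ of size $K$, the last possibly shorter. Its *windows* are the sets $C_j\cup C_{j+1}$, where the chunk after the last is empty. Call the walk *accepted* if:

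- (i) every node in $C_j$ has greater rank than every node in $C_0,\dots,C_{j-2}$, for all $j$;
- (ii) in every window, the nodes are distinct and their trie has at most $11K$ vertices.

Accepted walks are routes. By Lemma 4, condition (i) fails on $\bar p$-mass at most $\varepsilon/2$. By Lemma 5, any fixed route violates (ii) with probability at most $ne^{-K}\le\varepsilon/2$ over the codewords. We may therefore fix distinct codewords for which the accepted routes have mass at least $1-\varepsilon$.

Call a finite binary tree *admissible* if it has at most $11K$ vertices and every internal vertex has at least two leaves below it. Suppose the codewords at the positions of a window extend the leaves of an admissible tree bijectively. Then the nodes are distinct, and the tree is their trie. Conversely, every trie allowed in (ii) is admissible. Recording which children each vertex has, in depth-first order, shows that there are at most $4^{11K}$ admissible trees.

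A replica at position $i\in C_j$ records:

- $\ell$, $i$ and $v_i$;
- the largest rank seen up to the end of $C_{j-2}$, up to the end of $C_{j-1}$, and up to position $i$;
- for each of the at most two windows containing $i$, an admissible tree and a set of marked leaves.

A window's tree is chosen freely at its first position. At every position, including position $0$, the node must satisfy (i). In each current window its codeword must extend an unmarked leaf, which is then marked. At the last position of a window, all its leaves must be marked. Each arc leaving $v_i$, together with each legal next record, gives an arc of the DAG.

Merge the records with $i=0$ and $v_0=o$ into the start, and those with $i=\ell$ and $v_\ell=d$ into the terminal. Delete replicas that lie on no start–terminal path. The remaining paths project exactly onto the accepted routes. The projection is injective, because a route determines all its trees and hence all its records. The size is at most $(n+1)^6\,8^{22K}=(n/\varepsilon)^{O(1/\gamma)}$. ∎

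#### 5) Proof of Lemma 6

We may assume $\mathcal Q(\Lambda^m)\neq\emptyset$. We build a tree of boxes rooted at $\Lambda^m$. Its levels process, in a fixed order, the nodes of $G_O$ other than $m$ and the two endpoints. Boxes $\Gamma$ with $\mathcal Q(\Gamma)=\emptyset$ are discarded.

Suppose node $z$ is processed at box $\Gamma$. Draw a walk from $\mathcal Q(\Gamma)$ in proportion to its weight. Its halves are independent. Let $p$ and $p'$ be the probabilities that the left and right halves visit $z$. Assume $p\le p'$, and otherwise exchange the roles of the sides. The children of $\Gamma$ are:

- one *free* child, obtained by deleting $z$ from all left factors;
- for each left position $i$ with $z\in\Gamma_i$, one *paid* child, obtained by setting factor $i$ to $\{z\}$ and deleting $z$ from every other factor.

The children are disjoint and together contain every simple path in $\Gamma$. In each child, $z$ is absent from at least one side. Hence the boxes at the last level are disjoint and separated, and cover the simple paths in $\Lambda^m$.

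The random walk lies in the free child with probability $1-p$. It lies in a paid child with probability $p(1-p')\le p(1-p)$, and otherwise in no child. For $\eta>0$,
$$1-p+(1+\eta)p(1-p)\le1+\eta p-p^2\le e^{\eta^2/4}.$$
Conditioned on a child, the walk is again distributed in proportion to weight. Let $X$ count the paid steps of a walk drawn from $\mathcal Q(\Lambda^m)$. Iterating the inequality gives
$$\mathbb E\big[(1+\eta)^X\,\mathbf 1\{\text{the last level is reached}\}\big]\le e^{n\eta^2/4}.$$
For $k\le n$, take $\eta=k/n$ and use $1+\eta\ge e^{\eta/2}$. The probability of reaching the last level with $X>k$ is then at most $e^{-k^2/(4n)}$. For $k>n$ it is zero.

Keep the last-level boxes with at most $k$ paid steps. Each is determined by the pairs $(z,i)$ of its paid steps, so there are at most $(n^2+1)^k$ of them. ∎

#### 6) Proof of Theorem 2, part 2

Set
$$k=\Big\lceil2\sqrt{n\big(2\gamma n+\ln(n^2/\varepsilon)\big)}\Big\rceil,\qquad\zeta=e^{-k^2/(4n)}\le\varepsilon n^{-2}e^{-2\gamma n}.$$
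For each proper box $\Lambda$ spanning at least two arcs, apply Lemma 6 for every $m\in\Lambda_c$. Call the resulting boxes the *retained boxes* of $\Lambda$. They are pairwise disjoint, and their halves are proper.

*Construction.* Define a two-terminal DAG $G(\Lambda)$ recursively. If $\Lambda$ spans one arc, take its two end nodes and all arcs from the first to the second. Otherwise, for each retained box $\Gamma$, put $G(\Gamma^-)$ and $G(\Gamma^+)$ in series, and put all these graphs in parallel. By induction, the paths of $G(\Lambda)$ project injectively to simple paths in $\Lambda$. Separation gives simplicity, and disjointness gives injectivity.

For $1\le\ell<n$, let $\Lambda^{(\ell)}=\{o\}\times(I_O\setminus\{o,d\})^{\ell-1}\times\{d\}$. Put the graphs $G(\Lambda^{(\ell)})$ in parallel, delete nodes on no start–terminal path, and call the result $G$. The recursion has depth at most $\lceil\log_2n\rceil$, and each call makes at most $2n(n^2+1)^k$ further calls. So $G$ has size $\exp(O(k\ln^2n))$, as required.

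*Tracking walks.* Fix $\ell$ and consider the intervals obtained by repeatedly bisecting $[0,\ell]$. Say that every walk in $\Lambda^{(\ell)}$, simple or not, *reaches* $[0,\ell]$ with box $\Lambda^{(\ell)}$. Suppose a walk reaches $J$ with box $\Lambda$, and its part on $J$ lies in a retained box $\Gamma$ of $\Lambda$. Then it reaches the two halves of $J$ with boxes $\Gamma^-$ and $\Gamma^+$.

If a walk reaches $J$ with box $\Lambda$, the following hold.

- **(P1)** The walk and $J$ determine $\Lambda$, because retained boxes are disjoint.
- **(P2)** If its part on $J$ is replaced by any walk in $\Lambda$, it still reaches $J$ with box $\Lambda$. Indeed, the boxes used at the ancestors of $J$ are products whose factors on $J$ contain those of $\Lambda$.
- **(P3)** No node at a position outside $J$ occurs in a factor of $\Lambda$. This follows by induction down the bisection, since each retained box is separated and its middle node occurs in no other factor.

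*Omitted weight.* A route is absent from $\mathbf R(G)$ only if it reaches some interval $J=[s,t]$ with $t-s\ge2$, say with box $\Lambda$, and its part on $J$ lies in no retained box of $\Lambda$.

Fix $\ell$ and $J$, and let $c$ be the midpoint of $J$. Group these routes by their part $\pi$ on $[0,s]$, their part $\pi'$ on $[t,\ell]$, the box $\Lambda$, and their node $m$ at position $c$. By Lemma 6, each nonempty group has weight at most $\zeta$ times the weight of the set
$$\{\pi\,\omega\,\pi':\ \omega\in\mathcal Q(\Lambda^m)\}.\tag{6}$$
By (P1) and (P2), the sets (6) of different groups are disjoint. Both $\pi$ and $\pi'$ are simple, being parts of a route. So by (P3), every walk in (6) is a simple path of $c$ arcs from $o$ to $m$, followed by a simple path of $\ell-c$ arcs from $m$ to $d$.

For each $\ell$, every position $0<c<\ell$ is the midpoint of exactly one interval of the bisection. Summing over $\ell$ and $J$ therefore counts each pair of simple paths at most once. By (3),
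$$x\big(\mathbf R\setminus\mathbf R(G)\big)\le\zeta\sum_mZ(o,m)Z(m,d)\le\zeta\,n^2e^{2\gamma n}Z\le\varepsilon Z.$$
Hence $\bar p(\mathbf R(G))\ge1-\varepsilon$. ∎
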